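\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Rc}{R_{\mathrm{cov}}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title{Worst-Input Channel Resolvability\\ Under Reverse R\'enyi Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study channel resolvability when the codebook must not underestimate the target output, as measured by the reverse R\'enyi divergence of order $\alpha\in[1,\infty]$. This problem has been solved for i.i.d.\ targets. We solve it for the worst input distribution of every discrete memoryless channel with finite alphabets. We give single-letter formulas for the optimal rate and, apart from one boundary rate, for the growth of the divergence below it. For $\alpha>1$, we determine the logarithm of the optimal codebook size up to $O(\ln n)$. For $\alpha=\infty$, which means pointwise domination, the optimal rate is $\min_q\max_x D_\infty(W_x\|W_q)$, and this formula also holds for finite classical-quantum channels. The codes are built by the multiplicative weight update algorithm.
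\end{abstract}

\section{Introduction}
Han and Verd\'u asked how many codewords suffice to imitate the output of a channel for every input distribution \cite{HV93}. For a discrete memoryless channel and the total variation distance, the optimal rate is the capacity $C(W)$. The second-order term is in general of order $\sqrt n$ \cite{WH14}.

Takahashi and Watanabe achieved the rate $C(W)$ deterministically with the multiplicative weight update (MWU) algorithm \cite{TW25}, and later treated classical-quantum channels \cite{TW26}. Their algorithm has a guarantee of an unusual kind. After atypical pairs are removed, the codebook gives \emph{every} output at least $1-2\varepsilon$ times its target probability \cite[Lemma 6]{TW25}. They use this inequality as a step toward a total variation bound.

We ask what the inequality costs when nothing is removed. That is, how large must $L$ be so that every input distribution $P$ has a codebook $\cC$ of size $L$ with
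\begin{equation}\label{eq:dom}
W_\cC(y)\ge(1-\varepsilon)W_P(y)\quad\text{for all }y?
\end{equation}
This is approximation in the separation distance \cite{AD87}. Such a simulator misses no event, however rare. It can also be turned into an exact sampler of $W_P$ by discarding its output with probability $\varepsilon$. Condition \eqref{eq:dom} bounds $D_\infty(W_P\|W_\cC)$, so we study $D_\alpha(W_P\|W_\cC)$ for all $\alpha\in[1,\infty]$.

The closest earlier result is due to Yu \cite{Yu24}. Extending \cite{YT19}, he solved R\'enyi resolvability for all orders and both directions when the target is i.i.d. As far as we know, the worst input of Han and Verd\'u has not been treated under the reverse divergence. Two-sided multiplicative approximation by reweighted sums is studied as sparsification \cite{NR10,CHS11}. With uniform weights, no finite size gives a two-sided guarantee for all inputs, even on a noiseless bit, because $P$ may have an arbitrarily small atom.

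Our main result (Theorem \ref{thm:main}) holds for every channel with finite alphabets. For $\alpha>1$, the optimal rate is
\begin{equation}\label{eq:intro}
\sup_{0<s\le1}s\min_q\max_x D_\alpha\Big(W_x\Big\|\Big(\sum_{x'}q(x')W_{x'}^s\Big)^{1/s}\Big),
\end{equation}
and there is no $\sqrt n$ term. For $\alpha=1$, it is the larger of $C(W)$ and the logarithm of a fractional covering number. For $\alpha=\infty$, \eqref{eq:intro} is the untruncated $D_{\max}$ of \cite{TW25}, minimized over input distributions whose output has full support. Thus the width of the easiest game determines the size needed for the hardest input. The rate cannot be read off from i.i.d.\ inputs. On a very noisy binary symmetric channel, it exceeds the rate of every i.i.d.\ input by an arbitrarily large factor (Remark \ref{rem:iid}).

The main step is a single-shot equivalence, up to logarithmic factors, between two tasks. One is to approximate every mixture $W_P$ by its own codebook. The other is to cover every row $W_x$ by the \emph{unnormalized sum} of one fixed codebook. One direction modifies the cost of \cite{TW25}. The other counts codebooks, as in \cite{HV93}, in the form of Occam's razor \cite{BEHW87}. The second task is then solved by the method of types, where the optimization for a fixed output type and its dual are of the kind used in \cite[Theorem 1, Proposition 1]{Yu24}.

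\textit{Notation:} Logarithms are natural, $[a]^+:=\max\{a,0\}$, and $\lambda:=\alpha-1$. The distributions on $\cX$ form the set $\cP(\cX)$. Inequalities between functions are pointwise, and those between matrices are in the positive semidefinite order. We write $W^n$ for $n$ memoryless uses of $W$.

\section{Problem Formulation of One-Sided Resolvability}
Let $W$ be a channel from $\cX$ to $\cY$, both finite and of size at least two. Put $\cN_y:=\{x:W_x(y)>0\}$. We assume without loss of generality that no $\cN_y$ is empty, and we let $w$ be the smallest positive entry of $W$. For $P\in\cP(\cX)$ and a codebook $\cC=(x_1,\dots,x_L)$, repetitions allowed, let
\[
W_P:=\sum_xP(x)W_x,\quad V_\cC:=\sum_{l=1}^LW_{x_l},\quad W_\cC:=\frac{V_\cC}{L}.
\]
For a distribution $Q$, a function $G\ge0$ and $1<\alpha<\infty$, let
\[
D_\alpha(Q\|G):=\frac1\lambda\ln\sum_{y:Q(y)>0}Q(y)^\alpha G(y)^{-\lambda},
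\]
which is $+\infty$ if $G$ vanishes somewhere on the support of $Q$. The orders $1$ and $\infty$ are defined by limits. Since $e^{D_\alpha}$ is a power mean of $Q/G$ under $Q$, the divergence is continuous and nondecreasing in $\alpha$. It is nonincreasing in $G$, and $D_\alpha(Q\|tG)=D_\alpha(Q\|G)-\ln t$. The error for the worst input is
\[
\Delta_\alpha(W,L):=\sup_{P\in\cP(\cX)}\ \min_{|\cC|=L}D_\alpha(W_P\|W_\cC).
\]
We describe $\Delta_\alpha(W^n,L)$ by the following quantities.

\begin{definition}[Radii and rates]
For $s\in(0,1]$ and $q\in\cP(\cX)$, let
\begin{align*}
G_{s,q}(y)&:=\Big(\sum_xq(x)W_x(y)^s\Big)^{1/s},\\
r_{\alpha,s}=r_{\alpha,s}(W)&:=\min_q\max_xD_\alpha(W_x\|G_{s,q}),\\
\Rc&:=-\ln\max_q\min_yq(\cN_y),\\
R_\alpha&:=\max\Big\{\Rc,\ \sup_{0<s\le1}s\,r_{\alpha,s}\Big\},\\
F_\alpha(R)&:=\sup_{0<s\le1}\Big(r_{\alpha,s}-\frac Rs\Big).
\end{align*}
\end{definition}

Here $e^{\Rc}$ is the fractional number of rows whose supports cover $\cY$. The definitions give
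\begin{equation}\label{eq:sign}
\begin{aligned}
F_\alpha(R)&\le R_\alpha-R&&\text{if }R\ge R_\alpha,\\
F_\alpha(R)&>0&&\text{if }\Rc\le R<R_\alpha.
\end{aligned}
\end{equation}
The next lemma is proved in the Appendix.

\begin{lemma}[Properties of the radii]\label{lem:prop}
Let $\alpha\in[1,\infty]$.
\begin{enumerate}
\item If $\alpha>1$, then $R_\alpha=\sup_ss\,r_{\alpha,s}$.
\item $r_{\alpha,s}(W^n)=n\,r_{\alpha,s}(W)$.
\item $R_1=\max\{C(W),\Rc\}$ and $R_\infty=r_{\infty,1}$.
\item On $(\Rc,\infty)$, the function $F_\alpha$ is finite and continuous, and $F_\alpha(R)\to F_1(R)$ as $\alpha\downarrow1$.
\end{enumerate}
\end{lemma}

\section{Multiplicative Weight Update Algorithm}
We recall the algorithm in matrix form, which Section \ref{sec:cq} needs. Functions on $\cY$ are the diagonal case. Fix $\varepsilon\in(0,\frac12)$ and $d\times d$ costs $0\le m(x)\le I$. In round $l$, form the density matrix $f_l$ proportional to $\exp(-\varepsilon\sum_{j<l}m(x_j))$, and choose $x_l$ maximizing $\Tr f_lm(x)$. The regret bound \cite{Kale07}, \cite[Lemma 1]{TW26} states that
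\begin{equation}\label{eq:regret}
\sum_{l=1}^Lm(x_l)\ge\Big((1-\varepsilon)\sum_{l=1}^L\Tr f_lm(x_l)-\frac{\ln d}\varepsilon\Big)I.
\end{equation}
The following consequence is Lemma 6 of \cite{TW25} and of \cite{TW26}, stated for a general family.

\begin{lemma}[Covering from below]\label{lem:mwu}
Let $A_x\ge0$ be matrices of dimension $d$, and let $A=\sum_xP(x)A_x$. Suppose that $A_x\le BA$ for all $x$. If $\varepsilon\in(0,\frac12)$ and $L\ge B\varepsilon^{-2}\ln d$, the MWU algorithm finds $x_1,\dots,x_L$ with
\[
\frac1L\sum_{l=1}^LA_{x_l}\ge(1-2\varepsilon)A.
\]
\end{lemma}
\begin{proof}
On the support of $A$, use $m(x)=B^{-1}A^{-1/2}A_xA^{-1/2}$. Its average under $P$ is $I/B$, so $\Tr f_lm(x_l)\ge1/B$. By \eqref{eq:regret}, $\sum_lm(x_l)\ge(1-2\varepsilon)(L/B)I$.
\end{proof}

\section{Single-Shot Bounds}
In this section, we compare $\Delta_\alpha$ with a quantity that involves no input distribution.

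\begin{definition}[Deficit of a codebook]
For a codebook $\cU$, let
\[
K_\alpha(\cU):=\max_xD_\alpha(W_x\|V_\cU).
\]
\end{definition}

For instance, $K_\infty(\cU)\le0$ means that the sum $V_\cU$ dominates every row of $W$. We first show that one codebook with a small deficit repairs the truncation for all $P$.

\begin{theorem}[Single-shot achievability]\label{thm:ach}
Let $\alpha\in(1,\infty]$, $\varepsilon\in(0,\frac18]$ and $|\cU|\le\varepsilon L$. Put $K':=K_\alpha(\cU)+\ln(4\varepsilon^{-2}\ln|\cY|)$. Then
\begin{equation}\label{eq:ach}
\Delta_\alpha(W,L)\le8\varepsilon+\frac1\lambda\ln\big(1+\varepsilon^{-1}e^{\lambda K'}\big).
\end{equation}
For $\alpha=\infty$, the last term is read as $[K']^+$.
\end{theorem}
\begin{proof}
Fix $P$, and put $M:=\varepsilon^2L/(4\ln|\cY|)$. The codebook $\cC$ consists of $\cU$ and a codebook $\cC_1$ of size $L-|\cU|$.

Suppose first that $M\ge1$. Let
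\[
\cS:=\{(x,y):W_x(y)\le MW_P(y)\}.
\]
Write $W_x^\cS(y):=W_x(y)\mathbf 1[(x,y)\in\cS]$, and let $Z:=W_P-\sum_xP(x)W_x^\cS$ be the removed mass. The functions $A_x:=W_x^\cS+Z$ have average $W_P$ and satisfy $A_x\le(M+1)W_P$. Since
\[
L-|\cU|\ge L/2\ge(M+1)\varepsilon^{-2}\ln|\cY|,
\]
Lemma \ref{lem:mwu} gives $\cC_1$ with $W_{\cC_1}+Z\ge(1-2\varepsilon)W_P$. Let $\cB:=\{y:Z(y)>\varepsilon W_P(y)\}$. For $y\notin\cB$,
\begin{equation}\label{eq:good}
W_\cC(y)\ge(1-\varepsilon)(1-3\varepsilon)W_P(y)\ge e^{-8\varepsilon}W_P(y).
\end{equation}
Let $\alpha<\infty$. For $y\in\cB$, keeping only the pairs outside $\cS$ gives
\begin{equation}\label{eq:bad}
\sum_xP(x)W_x(y)^\alpha\ge\varepsilon M^\lambda W_P(y)^\alpha.
\end{equation}
If $M<1$, take any $\cC_1$ and put $\cB:=\cY$. Then \eqref{eq:bad} holds by Jensen's inequality.

In both cases $W_\cC\ge V_\cU/L$. Hence \eqref{eq:bad} implies
\begin{align*}
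\sum_{y\in\cB}\frac{W_P(y)^\alpha}{W_\cC(y)^\lambda}
&\le\frac1\varepsilon\Big(\frac LM\Big)^\lambda\sum_xP(x)\sum_y\frac{W_x(y)^\alpha}{V_\cU(y)^\lambda}\\
&\le\varepsilon^{-1}e^{\lambda K'}.
\end{align*}
By \eqref{eq:good}, the remaining outputs contribute at most $e^{8\varepsilon\lambda}$. This proves \eqref{eq:ach} for finite $\alpha$. The codebook does not depend on $\alpha$, and $K_\alpha\le K_\infty$. Letting $\alpha\to\infty$ proves the last case.
\end{proof}

For the converse, we use inputs that are uniform on lists slightly longer than the codebook. Such a list cannot be memorized. A codebook that handles it must therefore also serve many inputs outside it.

\begin{theorem}[Single-shot converse]\label{thm:conv}
Let $\alpha\in[1,\infty]$, let $h\ge2$ be an integer, and put
\begin{gather*}
k:=\lceil L\ln|\cX|\rceil,\qquad J:=\lceil8h\ln|\cX|\rceil,\\
t:=\frac h{h-1}\big(\Delta_\alpha(W,L)+\ln(hk)\big).
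\end{gather*}
There is a codebook $\cU$ of size $JL$ with $K_\alpha(\cU)\le t-\ln L$. Consequently, for every $s\in(0,1]$,
\begin{equation}\label{eq:conv}
t-\ln L\ge r_{\alpha,s}(W)-\frac1s\ln(JL).
\end{equation}
\end{theorem}
\begin{proof}
We may assume that $t<\infty$. For $|\cC|=L$, let
\[
\cA(\cC):=\{x:D_\alpha(W_x\|W_\cC)\le t\}.
\]
Put $M:=hk$, and let $P$ be the empirical distribution of an arbitrary list $x_1,\dots,x_M$. For $1<\alpha<\infty$, we have $W_P^\alpha\ge M^{-\alpha}\sum_jW_{x_j}^\alpha$, and so
\[
e^{\lambda D_\alpha(W_P\|W_\cC)}\ge M^{-\lambda}\cdot\frac1M\sum_je^{\lambda D_\alpha(W_{x_j}\|W_\cC)}.
\]
Jensen's inequality gives
\[
\frac1M\sum_jD_\alpha(W_{x_j}\|W_\cC)\le D_\alpha(W_P\|W_\cC)+\ln M.
\]
By continuity, this also holds for $\alpha=1,\infty$. For the best $\cC$, the right side is at most $(1-1/h)t$. The terms on the left are nonnegative, so at least $k$ of them are at most $t$. Thus every list has at least $k$ entries in some $\cA(\cC)$.

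Take any nonempty $\cX'\subseteq\cX$, and let $\pi$ be the largest fraction of $\cX'$ contained in one set $\cA(\cC)$. Draw the list i.i.d.\ uniformly from $\cX'$. The union bound over codebooks and positions gives
\[
1\le|\cX|^L\binom{hk}k\pi^k\le e^k(eh\pi)^k.
\]
Hence $\pi\ge1/(e^2h)$. Now choose $J$ codebooks greedily, taking for $\cX'$ the inputs not yet covered. At most $|\cX|e^{-J/(e^2h)}<1$ inputs remain. Let $\cU$ be the concatenation of these codebooks. Every $x$ lies in $\cA(\cC)$ for one of them, and $V_\cU\ge LW_\cC$. Therefore $K_\alpha(\cU)\le t-\ln L$.

Finally, let $q$ be the empirical distribution of $\cU$. Subadditivity of $z\mapsto z^s$ gives $V_\cU\le(JL)^{1/s}G_{s,q}$, which proves \eqref{eq:conv}.
\end{proof}

\section{Asymptotic Result for Fixed Output Type}
It remains to construct codebooks with a small deficit. The bound $V_\cU\le|\cU|^{1/s}G_{s,q}$ used above turns out to be tight, up to polynomial factors, when $s$ is adapted to the type of the output. In this section, $c,c_1,c_2$ are constants that depend only on $W$.

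\begin{lemma}[Covering one type class]\label{lem:type}
Let $R>\Rc$, and let $T$ be a type of sequences in $\cY^n$. There are $s\in(0,1]$ and a codebook $\cU_T$ of size $\lceil(n+1)^{c_2}e^{nR}\rceil$, obtained by the MWU algorithm, such that
\[
V_{\cU_T}(y^n)\ge e^{nR/s}\prod_{i=1}^nG_{s,q}(y_i)
\]
for every $y^n$ of type $T$ and every $q\in\cP(\cX)$.
\end{lemma}
\begin{proof}
Let $Q$ range over the joint distributions that have $\cY$-marginal $T$ and are supported on $\{(x,y):W_x(y)>0\}$. On this set, the mutual information $I(Q)$ is convex, and $\varphi(Q):=\mathbb E_Q\ln W_X(Y)$ is linear. Define
\[
\Gamma:=\max\{R-I(Q)+\varphi(Q):I(Q)\le R\}.
\]
We use the standard bound $I(Q)\le\mathbb E_Q\ln\frac{Q(X|Y)}{q(X)}$, valid for every $q$. If $q$ attains $\Rc$ and $Q(x|y)=q(x|\cN_y)$, it gives $I(Q)\le\Rc<R$. So Slater's condition holds. Writing the Lagrange multiplier as $1/s-1\ge0$, we obtain $s\in(0,1]$ with
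\[
\Gamma=\max_Q\Big\{\frac{R-I(Q)}s+\varphi(Q)\Big\}.
\]
Take any $q$ with $G_{s,q}>0$ on the support of $T$; for other $q$, the claim is trivial. The choice $Q(x|y)=q(x)W_x(y)^s/G_{s,q}(y)^s$ satisfies $I(Q)\le s\varphi(Q)-s\,\mathbb E_T\ln G_{s,q}(Y)$. Hence
\[
\Gamma\ge R/s+\mathbb E_T\ln G_{s,q}(Y),
\]
and it suffices to achieve $V_{\cU_T}\ge e^{n\Gamma}$ on the type class.

Let $Q$ attain the constrained maximum. Round each $nQ(x,y)$ up or down to an integer, preserving the sums $nT(y)$. This gives a joint type $Q'$ with no new nonzero entries, and
\begin{align*}
n|\varphi(Q')-\varphi(Q)|&\le|\cX||\cY|\ln(1/w),\\
n|I(Q')-I(Q)|&\le c\ln(n+1).
\end{align*}
For $x^n$ of type $Q'_X$, let $A_{x^n}(y^n)$ indicate that $(x^n,y^n)$ has joint type $Q'$. Average these functions uniformly over $x^n$. The result is a constant $a$ on the class of $T$ and zero elsewhere. The usual bounds on type classes \cite[Chapter 2]{CK11} give
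\[
a\ge(n+1)^{-c_1}e^{-nI(Q)}\ge(n+1)^{-c_1}e^{-nR}.
\]
Apply Lemma \ref{lem:mwu} with $B=1/a$, $\varepsilon=\frac14$ and size $\ell=\lceil(n+1)^{c_2}e^{nR}\rceil$. For large enough $c_2$, we have $\ell\ge16n\ln|\cY|/a$, as required. Every $y^n$ of type $T$ then has joint type $Q'$ with at least $\ell a/2$ codewords. Thus
\[
V_{\cU_T}(y^n)\ge\frac{\ell a}2e^{n\varphi(Q')}\ge e^{n(R-I(Q)+\varphi(Q))}=e^{n\Gamma},
\]
again for large enough $c_2$.
\end{proof}

\begin{theorem}[Codebook with small deficit]\label{thm:univ}
For every $n$ and $R>\Rc$, there is a codebook $\cU_n$ for $W^n$ of size at most $(n+1)^ce^{nR}$ such that, for all $\alpha\in(1,\infty]$,
\[
K_\alpha(\cU_n)\le nF_\alpha(R)+\frac{|\cY|}\lambda\ln(n+1).
\]
\end{theorem}
\begin{proof}
Concatenate the codebooks $\cU_T$ over the at most $(n+1)^{|\cY|}$ types. Let $\alpha<\infty$ and fix $x^n$. For each $T$, take $s$ from Lemma \ref{lem:type}, and let $q$ attain $r_{\alpha,s}$. Then
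\begin{align*}
\sum_{y^n\text{ of type }T}\frac{W_{x^n}(y^n)^\alpha}{V_{\cU_n}(y^n)^\lambda}
&\le e^{-\lambda nR/s}\prod_{i=1}^ne^{\lambda D_\alpha(W_{x_i}\|G_{s,q})}\\
&\le e^{\lambda nF_\alpha(R)}.
\end{align*}
Sum over $T$. The case $\alpha=\infty$ follows by a limit, because $F_\alpha\le F_\infty$.
\end{proof}

\section{Asymptotic Result for General Input Distribution}
We now combine the three bounds. Recall that the supremum in $\Delta_\alpha(W^n,L)$ ranges over all distributions on $\cX^n$.

\begin{theorem}[Resolvability for the worst input]\label{thm:main}
Let $W$ be a channel with finite alphabets, let $\alpha\in[1,\infty]$, and suppose that $\frac1n\ln L_n\to R<\infty$.
\begin{enumerate}
\item If $R>\Rc$, then
\[
\lim_{n\to\infty}\frac1n\Delta_\alpha(W^n,L_n)=[F_\alpha(R)]^+.
\]
If $R<\Rc$, then $\Delta_\alpha(W^n,L_n)=\infty$ for all large $n$.
\item If $R>R_\alpha$, then $\Delta_\alpha(W^n,L_n)$ tends to zero exponentially. If $R<R_\alpha$, it grows at least linearly.
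\item If $\alpha>1$ and $\eta>0$ is fixed, the least $L$ with $\Delta_\alpha(W^n,L)\le\eta$ satisfies
\[
\ln L=nR_\alpha+O(\ln n).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Converse for 1) and 2).} By the minimax theorem, there is $f\in\cP(\cY)$ that gives mass at most $e^{-\Rc}$ to the support of each row. If the input distribution has full support, a finite divergence requires the supports of the codewords to cover $\cY^n$. Measuring them by $f^n$ gives $L_n\ge e^{n\Rc}$. This settles $R<\Rc$.

For any $R$, apply \eqref{eq:conv} to $W^n$ with $h=n$. Then $\ln J=O(\ln n)$ and $\ln(hk)=\ln L_n+O(\ln n)$. Using Lemma \ref{lem:prop}, part 2), and dividing by $n$, we get
\[
\liminf_{n\to\infty}\frac1n\Delta_\alpha(W^n,L_n)\ge r_{\alpha,s}-\frac Rs
\]
for every $s$. Together with $\Delta_\alpha\ge0$ and \eqref{eq:sign}, this proves both converse statements.

\emph{Achievability for 1) and 2), $\alpha>1$.} Take $R'\in(\Rc,R)$, and let $\cU_n$ be the codebook of Theorem \ref{thm:univ} at rate $R'$. Theorem \ref{thm:ach} with $\varepsilon=\frac18$ gives
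\[
\Delta_\alpha(W^n,L_n)\le n[F_\alpha(R')]^++O(\ln n).
\]
Letting $R'\uparrow R$ proves 1). If $R>R_\alpha$, take $R'\in(R_\alpha,R)$ and $\varepsilon=e^{-n\xi}$ with $0<\xi<R-R'$. By \eqref{eq:sign},
\[
K'\le-n(R'-R_\alpha-2\xi)+O(\ln n).
\]
For small $\xi$, both terms of \eqref{eq:ach} decay exponentially.

\emph{Achievability for 1) and 2), $\alpha=1$.} We have $\Delta_1\le\Delta_\beta$ for $\beta>1$, so 1) follows from Lemma \ref{lem:prop}, part 4). If $R>R'>R_1$, then $F_1(R')<0$. Hence $F_\beta(R')<0$ for some $\beta>1$. This implies $R_\beta\le R'<R$, and 2) follows.

\emph{Proof of 3).} Let $\varepsilon=\min\{\frac18,\frac\eta{16}\}$ and $b=2+|\cY|/\lambda$. Take $\cU_n$ at rate $R_\alpha+\frac bn\ln(n+1)$, and use the size $\lceil|\cU_n|/\varepsilon\rceil$. By \eqref{eq:sign}, $K'\to-\infty$, so \eqref{eq:ach} is at most $\eta$ for large $n$. This is the upper bound.

For the least $L$, we now know that $\ln L=O(n)$. So with $h=n$, the left side of \eqref{eq:conv} is $O(\ln n)$, and it does not depend on $s$. Multiplying by $s\le1$ gives $ns\,r_{\alpha,s}\le\ln L+O(\ln n)$, uniformly in $s$. Lemma \ref{lem:prop}, part 1), completes the proof.
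\end{proof}

\begin{remark}[Examples]\label{rem:ex}
Let $W$ add noise with distribution $Z$ on a finite abelian group $\cX$. By convexity and symmetry, the uniform $q$ is optimal. In terms of R\'enyi entropies,
\[
s\,r_{\alpha,s}=\ln|\cX|-sH_\alpha(Z)-(1-s)H_s(Z).
\]
Since $H_s\ge H_\alpha$, we get $R_\alpha=\ln|\cX|-H_\alpha(Z)$.

In general, $R_\alpha$ is not a R\'enyi capacity. A binary erasure channel with erasure probability $\beta\in(0,1)$ has $\Rc=R_\infty=\ln2$. So $R_\alpha=\ln2$ for all $\alpha$, while all its R\'enyi capacities are at most $\ln(2-\beta)$.

The intermediate values of $s$ are also needed. Consider a binary symmetric channel with crossover probability $p>0$, followed by erasure with probability $\frac34$. Then $\Rc=0$, and $r_{2,s}\to\ln(\frac34+2^{1/s-2})$ as $p\to0$. The limit of $s\,r_{2,s}$ is $\ln\frac54<0.23$ at $s=1$, and $\frac14\ln\frac{19}4>0.38$ at $s=\frac14$.
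\end{remark}

\begin{remark}[I.i.d.\ inputs are not the worst]\label{rem:iid}
For the binary symmetric channel with crossover probability $(1-\delta)/2$, where $0<\delta<1$, we have $R_\infty=\ln(1+\delta)$. For an i.i.d.\ input $p^n$ on this channel and a rate $R>0$, Yu \cite[Theorem 1]{Yu24} shows that the optimal normalized divergence of order $\infty$ tends to
\[
\max_{Q_Y}\ \min_{Q_{X|Y}:I(Q)\le R}D(Q_{Y|X}\|W|Q_X)-D(Q_Y\|W_p).
\]
Let $Q_{X|Y}$ be the posterior under $p$. The objective then equals $-D(Q_X\|p)\le0$. For nondegenerate $p$, the two posteriors differ by $4\operatorname{artanh}\delta$ in log-odds, and hence by at most $\delta$ in total variation. Their symmetrized relative entropy is the product of these differences. By convexity, $I(Q)$ is at most a quarter of it. So the normalized divergence vanishes for every i.i.d.\ input at every rate above $\delta\operatorname{artanh}\delta\sim\delta^2$. The worst input needs $\ln(1+\delta)\sim\delta$.
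\end{remark}

\section{Pointwise Domination for Classical-Quantum Channels}\label{sec:cq}
For condition \eqref{eq:dom}, we can sharpen the bounds and drop commutativity. Let $W_x$, $x\in\cX$, be density matrices of dimension $d\ge2$, with $2\le|\cX|<\infty$. Define
\[
\rho(W):=\min\{t:\exists q\in\cP(\cX)\ \forall x,\ W_x\le tW_q\}.
\]
For a classical channel, $\ln\rho(W)=R_\infty$. For $\gamma\in(0,1)$, let $L_\gamma(W)$ be the least $L$ such that every $P$ has a codebook of size $L$ with $W_\cC\ge\gamma W_P$.

\begin{theorem}[Pointwise domination]\label{thm:cq}
Write $\rho=\rho(W)$.
\begin{enumerate}
\item If $\varepsilon\in(0,\frac1{10}]$ and $L\ge4\rho\,\varepsilon^{-2}\ln d$, then for every $P$ the MWU algorithm gives a codebook of size $L$ with $W_\cC\ge(1-7\varepsilon)W_P$.
\item $\lceil L_\gamma(W)\ln|\cX|\rceil\ge\gamma\rho/e$.
\item $\rho(W^n)=\rho^n$. Hence, for fixed $\gamma\in(0,1)$,
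\[
\Omega(\rho^n/n)\le L_\gamma(W^n)\le O(n\rho^n).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
1) Let $q$ attain $\rho$. Put $L_2:=\lceil4\varepsilon L\rceil\le5\varepsilon L$ and $L_1:=L-L_2\ge L/2$. The matrices $A_x:=W_x+W_q$ have average $A=W_P+W_q$ under $P$, and $A_x\le(\rho+1)A$. Lemma \ref{lem:mwu} gives $\cC_1$ of size $L_1$ with
\[
W_{\cC_1}\ge(1-2\varepsilon)W_P-2\varepsilon W_q.
\]
Since $L_2\ge16\rho\ln d$, the same lemma, applied to $W_x$ and $q$ with parameter $\frac14$, gives $\cC_2$ of size $L_2$ with $W_{\cC_2}\ge W_q/2$. As $L_2/2\ge2\varepsilon L_1$, their concatenation satisfies
\[
V_\cC\ge L_1(1-2\varepsilon)W_P\ge L(1-7\varepsilon)W_P.
\]

2) Let $L=L_\gamma(W)$ and $M=\lceil L\ln|\cX|\rceil$. For $|\cC|=L$, put $\cA(\cC):=\{x:W_\cC\ge(\gamma/M)W_x\}$. Taking $P$ to be an empirical distribution shows that every list of $M$ inputs lies in some $\cA(\cC)$. Draw the list i.i.d.\ from any $\mu\in\cP(\cX)$. The union bound gives
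\[
1\le|\cX|^L\max_\cC\mu(\cA(\cC))^M,
\]
so $\max_\cC\mu(\cA(\cC))\ge1/e$. We now use the minimax theorem, as is done for sample compression in \cite{MY16}. It gives a random codebook such that each $x$ belongs to $\cA(\cC)$ with probability at least $1/e$. The expectation of $W_\cC$ is a mixture $W_q$, and $W_q\ge\gamma W_x/(eM)$ for all $x$. Thus $\rho\le eM/\gamma$.

3) The number $\rho$ is the value of the semidefinite program
\[
\min\Big\{\sum_xu_x:u\ge0,\ \sum_xu_xW_x\ge W_z\ \ \forall z\Big\}.
\]
On the support of $\sum_xW_x$, the point $u\equiv2$ is strictly feasible. Hence $\rho$ is also attained by the dual program
\[
\max\Big\{\sum_z\Tr E_zW_z:E_z\ge0,\ \sum_z\Tr E_zW_x\le1\ \ \forall x\Big\}.
\]
Tensor powers of the two optimal solutions are feasible for $W^n$, and both have value $\rho^n$. The bounds on $L_\gamma(W^n)$ follow from 1) and 2).
\end{proof}

\begin{remark}[Both logarithms are needed in one shot]
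Let the rows of $W$ be all distributions on $m$ letters whose entries are multiples of $1/(2m)$. Then $\rho=m$ and $|\cX|\le8^m$. Rounding each $mW_P(y)$ up shows that one row dominates $W_P/2$, so $L_{1/2}=1$. Thus 2) is tight up to a constant. Next, let $\cX=\cY=\mathbb F_2^k\setminus\{0\}$, and let $W_x$ be uniform on $\{y:x\cdot y=1\}$, a standard example for set cover. Then $\rho<2$, but covering $\cY$ takes $k$ codewords. Thus the factor $\ln d$ in 1) cannot be removed.
\end{remark}

\section{Conclusion}
We determined the worst-input resolvability of finite discrete memoryless channels under the reverse R\'enyi divergence of every order $\alpha\ge1$. In particular, the pointwise guarantee of the MWU algorithm, without truncation, costs exactly the rate $\min_q\max_xD_\infty(W_x\|W_q)$. Two problems remain. We have not found the coefficient of $\ln n$ in Theorem \ref{thm:main}. For classical-quantum channels, we have found the optimal rate only for $\alpha=\infty$.

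\appendix[Proof of Lemma \ref{lem:prop}]
\emph{Part 1).} We have $w\,q(\cN_y)^{1/s}\le G_{s,q}(y)\le q(\cN_y)^{1/s}$. Taking $q$ that attains $\Rc$ gives, for all $\alpha\in[1,\infty]$,
\begin{equation}\label{eq:upper}
r_{\alpha,s}\le\Rc/s+\ln(1/w).
\end{equation}
Conversely, every $q$ has some $y$ with $q(\cN_y)\le e^{-\Rc}$. Take $x\in\cN_y$, and keep only this $y$ in $D_\alpha(W_x\|G_{s,q})$. For $\alpha>1$, we get
\[
r_{\alpha,s}\ge\Rc/s-(1+1/\lambda)\ln(1/w).
\]
So $s\,r_{\alpha,s}\to\Rc$ as $s\to0$.

\emph{Part 2).} Product distributions give $r_{\alpha,s}(W^n)\le nr$, where $r:=r_{\alpha,s}(W)$. For the reverse inequality, let $1<\alpha<\infty$, $\theta:=\lambda/s$ and $g_q:=G_{s,q}^s$. Then $e^{\lambda r}$ is the minimum over $q$ of the largest of the convex functions $\sum_yW_x(y)^\alpha g_q(y)^{-\theta}$.

Let $q^*$ be a minimizer, and write $g=g_{q^*}$. Since $r$ is finite, $g>0$, and these functions are differentiable at $q^*$. By the optimality condition for a maximum of convex functions, there is a distribution $p$ on the maximizing $x$ such that $q^*$ also minimizes their $p$-average. Put $v:=\sum_xp(x)W_x^\alpha$. Then $f:=e^{-\lambda r}v\,g^{-\theta}$ is a distribution on $\cY$. The derivative at $q^*$ toward each point mass is nonnegative, which means
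\begin{equation}\label{eq:kkt}
\sum_yf(y)\frac{W_x(y)^s}{g(y)}\le1\quad\text{for all }x.
\end{equation}
Take any $q_n\in\cP(\cX^n)$, and let $g^n(y^n):=\prod_ig(y_i)$. Multiplying \eqref{eq:kkt} over the letters and averaging under $q_n$ gives $\mathbb E_{f^n}[g_{q_n}/g^n]\le1$. Averaging over $x^n\sim p^n$ and using Jensen's inequality, we obtain
\[
\max_{x^n}e^{\lambda D_\alpha(W_{x^n}\|G_{s,q_n})}\ge e^{n\lambda r}\,\mathbb E_{f^n}\big[(g_{q_n}/g^n)^{-\theta}\big]\ge e^{n\lambda r}.
\]
The orders $1$ and $\infty$ follow from
\begin{equation}\label{eq:limits}
r_{1,s}=\inf_{\alpha>1}r_{\alpha,s},\qquad0\le r_{\infty,s}-r_{\alpha,s}\le\frac1\lambda\ln\frac1w,
\end{equation}
applied to both $W$ and $W^n$. The first relation is an exchange of two infima. The second follows by keeping the output with the largest ratio.

\emph{Part 3).} We have
\[
s\,r_{\infty,s}=-\ln\max_q\min_y\sum_xq(x)\Big(\frac{W_x(y)}{\max_{x'}W_{x'}(y)}\Big)^s,
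\]
which is nondecreasing in $s$. So $R_\infty=r_{\infty,1}$.

The identity $r_{1,1}=C(W)$ is the minimax formula for capacity. It remains to show that $s\,r_{1,s}\le C(W)$. The function
\[
\psi(p,q):=s\sum_xp(x)D_1(W_x\|G_{s,q})
\]
is linear in $p$. On distributions $q$ of full support, it is convex and continuous in $q$. Sion's minimax theorem, followed by the limit $q\to p$ along mixtures with the uniform distribution, gives $s\,r_{1,s}\le\max_p\psi(p,p)$. For $(X,Y)$ distributed as $p(x)W_x(y)$, Jensen's inequality gives
\begin{align*}
\psi(p,p)-I(p,W)&=\mathbb E\ln\frac{W_X(Y)^sW_p(Y)}{G_{s,p}(Y)^sW_X(Y)}\\
&\le\ln\sum_yW_p(y)=0.
\end{align*}

\emph{Part 4).} Let $R>\Rc$. By \eqref{eq:upper}, $r_{\alpha,s}-R/s$ is at most $\ln(1/w)$ and tends to $-\infty$ as $s\to0$, uniformly in $\alpha$. Also $F_\alpha(R)\ge r_{\alpha,1}-R\ge-R$. Thus $F_\alpha$ is finite and convex on $(\Rc,\infty)$, hence continuous. Moreover, the supremum may be restricted to an interval $[s_0,1]$ that does not depend on $\alpha$.

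As an infimum of continuous functions, $r_{\alpha,s}$ is upper semicontinuous in $s$. Fix $t>F_1(R)$. The sets $\{s\in[s_0,1]:r_{\alpha,s}-R/s\ge t\}$ are compact and decrease as $\alpha\downarrow1$. By \eqref{eq:limits}, their intersection is empty. So one of them is empty, and $F_1(R)\le F_\alpha(R)\le t$ for all $\alpha$ close enough to $1$. \qed

\end{document}
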